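# Gap Exponents of Gaussian Random Polynomials from the Density of Their Real Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the decay laws found by Schehr and Majumdar for the probability that a polynomial with independent Gaussian coefficients has no real root. For large even degree $n$, this probability is $n^{-2(\theta(d)+\theta(2))+o(1)}$ for generalized Kac polynomials of fixed index $d>0$. It is $\exp[-(2\theta_\infty+o(1))\sqrt n]$ for Weyl polynomials and $\exp[-(\pi\theta_\infty+o(1))\sqrt n]$ for binomial polynomials. Here $\theta(d)$ is the persistence exponent of diffusion in dimension $d$, and $\theta_\infty=\lim_{d\to\infty}2^{3/2}\theta(d)/\sqrt d$. These laws were first proved for Kac polynomials with $d=2$ by Dembo, Poonen, Shao and Zeitouni, and otherwise by Dembo and Mukherjee and by Can and Pham, using a continuity theorem for persistence exponents. We use instead the fact that, on an interval of the positive axis, a pointwise larger density of real roots forces a smaller gap probability. The only Gaussian tools needed are Slepian's inequality and log-concavity.

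## I. Introduction

The persistence of a random process is the probability that it keeps its sign for a long time. A standard example is the diffusion equation $\partial_t\phi=\nabla^2\phi$ in dimension $d$, started from white noise [1,2]. At a fixed point of space, the two-time covariance of $\phi$ is proportional to $(t+t')^{-d/2}$. In the time $T=\log t$, the normalized field is therefore the Gaussian stationary process $X_d$ with correlator $[\cosh(T/2)]^{-d/2}$. We also write $X_\infty$ for the one with correlator $e^{-T^2/2}$. The exponents $\theta(d)$, for real $d>0$, and $\theta_\infty=\theta(\infty)$ are defined by

$$\mathcal P_d(T):=\mathbb P(X_d>0\text{ on }[0,T])=e^{-\theta(d)T+o(T)},\qquad T\to\infty. \tag{1}$$

The same exponents arise for random algebraic equations. Let $a_0,a_1,\dots$ be independent standard Gaussian variables. The generalized Kac, Weyl and binomial polynomials are

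$$K_n(x)=a_0+\sum_{i=1}^n a_i\,i^{\frac{d-2}{4}}x^i,\qquad W_n(x)=\sum_{i=0}^n a_i\frac{x^i}{\sqrt{i!}},\qquad B_n(x)=\sum_{i=0}^n a_i\binom ni^{1/2}x^i. \tag{2}$$

Let $P_0(I,n)$ be the gap probability, that is, the probability of no root in the interval $I$. Put $q_0(n)=P_0(\mathbb R,n)$, which vanishes for odd $n$. Schehr and Majumdar [3,4] obtained the following result by matching correlators and by a cumulant expansion. Their formulas allow for subleading prefactors, which we absorb in the terms $o(1)$.

**Theorem.** *Fix $d>0$. As $n\to\infty$, the polynomials $K_n$ satisfy*

$$P_0([0,1],n)=n^{-\theta(d)+o(1)},\qquad P_0([1,\infty),n)=n^{-\theta(2)+o(1)}. \tag{3}$$

*As $n\to\infty$ through even integers,*

$$q_0(n)=\begin{cases} n^{-2(\theta(d)+\theta(2))+o(1)} & \text{for }K_n,\\ \exp[-(2\theta_\infty+o(1))\sqrt n\,] & \text{for }W_n,\\ \exp[-(\pi\theta_\infty+o(1))\sqrt n\,] & \text{for }B_n.\end{cases} \tag{4}$$

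*The exponents are positive and finite, and*

$$\lim_{d\to\infty}\theta(d)/\sqrt d=2^{-3/2}\theta_\infty. \tag{5}$$

Convergence of correlators does not by itself imply convergence of exponents, and this is the difficulty in making [4] rigorous. The case of $K_n$ with $d=2$ had been settled earlier by Dembo, Poonen, Shao and Zeitouni [5], whose comparison with $X_2$ uses a closed form of the covariance. Dembo and Mukherjee [6] established a general continuity theorem for persistence exponents. From it and from covariance estimates in several regimes, they deduced the Kac and binomial cases and Eq. (5). Can and Pham [7] completed the Weyl case by checking the hypotheses of that theorem and analysing the edge $|x|\approx\sqrt n$. More recently, Ghosal and Mukherjee [8] treated Kac polynomials with non-Gaussian coefficients of finite variance by a multiscale decomposition. References [5,6,8] cover more general coefficients than (2), and we do not address those extensions.

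The purpose of this paper is to prove the Theorem directly. We need no continuity theorem, no weak convergence of processes and no entropy bound for suprema. We also need no asymptotics in the transition regions $|x|=1+O(1/n)$ for $K_n$ and $|x|\approx\sqrt n$ for $W_n$. The steps are arranged as follows.

1. Section II concerns persistence. In Section II-A we prove a decoupling inequality for weakly correlated intervals (Lemma 1). In Sections II-B and II-C we derive the properties of the exponents, including (5).
2. Section III concerns polynomials. In Section III-A we show that, on the positive axis, an inequality between densities of roots implies an inequality between correlators at all distances (Lemma 2). The density is given by the variance of an explicit law on the integers, so it is easy to estimate. In Section III-B we deduce (3) and (4). For $K_n$, the possible negative correlations between the two half-axes are removed at a bounded cost, by slightly shrinking the odd coefficients.
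3. Section IV contains our conclusions. A Riemann sum computation is left to the Appendix.

We have not found Lemma 2, the form (7) of the decoupling inequality, or the shrinking of the odd coefficients in earlier work. Borrowed steps are credited where they occur.

## II. Persistence for the diffusion equation in dimension $d$

All processes below are centered and Gaussian, with continuous paths and nonvanishing variance. To *normalize* a process is to divide it by its standard deviation. Its *correlator* is the covariance after normalization. We write

$$\Pi_X(I)=\mathbb P(X>0\text{ on }I).$$

By symmetry, the gap probability of an interval $I$ is $2\Pi_X(I)$. The letters $c,C$ denote positive constants which do not depend on $n$.

### A. Comparison and decoupling

We use two classical facts. They extend from finite sets to intervals by continuity of the paths.

**Slepian's inequality [9].** Let $X,Y$ be normalized processes on the same index set $I$. If the correlator of $X$ is everywhere at most that of $Y$, then $\mathbb P(X>\ell\text{ on }I)\le\mathbb P(Y>\ell\text{ on }I)$ for every $\ell$. In particular, if $X$ has a nonnegative correlator, comparison with two independent copies gives

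$$\mathbb P(X>\ell\text{ on }I\cup J)\ge\mathbb P(X>\ell\text{ on }I)\,\mathbb P(X>\ell\text{ on }J). \tag{6}$$

**Log-concavity [10].** A Gaussian measure $\gamma$ satisfies $\gamma(tA+(1-t)B)\ge\gamma(A)^t\gamma(B)^{1-t}$ for convex sets $A,B$ and $0<t<1$. Hence $-\log\mathbb P(X>\ell\text{ on }I)$ is a convex function of $\ell$.

Together these facts give an approximate converse of (6).

**Lemma 1.** *Let $X$ be a process on the union of disjoint compact intervals $I_1,\dots,I_N$. Let $Y_j$ be a normalized process on $I_j$ whose correlator is at least that of $X$, with $\kappa_j=-\log\mathbb P(Y_j>1\text{ on }I_j)$ finite. For $j\ne k$, suppose that the correlator of $X$ on $I_j\times I_k$ is at most $\epsilon_{jk}=\epsilon_{kj}\ge0$, where $\sum_{k\ne j}\epsilon_{jk}\le\epsilon\le1/2$ for every $j$. Then*

$$\Pi_X(I_1\cup\dots\cup I_N)\le\prod_{j=1}^N e^{2\epsilon\kappa_j^2}\,\Pi_{Y_j}(I_j). \tag{7}$$

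*Proof.* By Gershgorin's theorem, the matrix with diagonal entries $\epsilon$ and off-diagonal entries $\epsilon_{jk}$ has its eigenvalues in $[0,2\epsilon]$. Let $\xi$ be a centered Gaussian vector with this covariance, and take $\xi,Y_1,\dots,Y_N$ independent. The process equal to $\sqrt{1-\epsilon}\,Y_j+\xi_j$ on $I_j$ is normalized, and its correlator is at least that of $X$.

The convex function $-\log\mathbb P(Y_j>\ell\text{ on }I_j)$ is nonnegative and nondecreasing, and it equals $\kappa_j$ at $\ell=1$. It therefore has a supporting line at $\ell=0$ with slope $\sigma_j\in[0,\kappa_j]$. This means that

$$\mathbb P(Y_j>\ell\text{ on }I_j)\le\Pi_{Y_j}(I_j)\,e^{-\sigma_j\ell}\qquad\text{for all real }\ell.$$

Applying Slepian's inequality and then conditioning on $\xi$, we get

$$\frac{\Pi_X(I_1\cup\dots\cup I_N)}{\prod_j\Pi_{Y_j}(I_j)}\le\mathbb E\exp\Big(\sum_j\frac{\sigma_j\xi_j}{\sqrt{1-\epsilon}}\Big)\le\exp\Big(\frac{\epsilon}{1-\epsilon}\sum_j\sigma_j^2\Big),$$

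which gives (7). $\square$

The auxiliary vector $\xi$ is taken from the proof of Theorem 1.6 in [6]. The supporting line replaces the rest of that argument. For other ways of controlling a small change of level, see [11,12,13]. Convexity in the level is noted in [12] for two-sided barriers.

### B. The exponent $\theta(d)$

The processes $X_\infty$ and $X_d$ can be realized with the well-known series

$$F(x)=\sum_{i\ge0}a_i\frac{x^i}{\sqrt{i!}},\qquad H_d(x)=\sum_{i\ge0}a_i\binom{i+d/2-1}{i}^{1/2}x^i\quad(|x|<1). \tag{8}$$

Their covariances are $e^{xy}$ and $(1-xy)^{-d/2}$. After normalization, $F$ is $X_\infty$, and $H_d$ is $X_d$ in the time $T=\log\frac{1+x}{1-x}$.

Let $0<d\le\infty$. By continuity, $X_d>1$ on a short interval with positive probability. Hence (6) gives

$$-\log\mathbb P(X_d>1\text{ on }[0,T])\le C_d\,(1+T). \tag{9}$$

This bounds $\kappa_j$ in every application of Lemma 1. By (6) again, $-\log\mathcal P_d$ is subadditive, so the exponent in (1) exists and is finite.

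To see that it is positive, apply Lemma 1 to the points $I_j=\{jL\}$. Here $\kappa_j$ is an absolute constant and $\epsilon\to0$ as $L\to\infty$. Thus $\mathcal P_d(NL)\le(2/3)^N$ for a large fixed $L$.

For $\lambda\ge1$, convexity of $\log\cosh$ gives $\cosh v\le(\cosh v)^\lambda\le\cosh\lambda v$. As in Lemma 1.1 of [6], Slepian's inequality then yields

$$\theta(d)\le\theta(\lambda d)\le\lambda\,\theta(d),\qquad 0<d<\infty. \tag{10}$$

In particular $\theta$ is continuous on $(0,\infty)$.

### C. The limit of large dimension

We now prove (5), which is not used in Section III. Put $\nu=d/2$. The process $X_d(2^{3/2}T/\sqrt d)$ has exponent $2^{3/2}\theta(d)/\sqrt d$ and correlator $R(T)=[\cosh(T/\sqrt\nu)]^{-\nu}$. Since $R(T)\ge e^{-T^2/2}$, this exponent is at most $\theta_\infty$.

For the converse, fix $0<\lambda<1$ and a large $L$. For all large $d$,

$$R(T)\le e^{-\lambda^2T^2/2}\quad(|T|\le L^2),\qquad R(T)\le\Big(1+\frac{T^2}{2\nu}\Big)^{-\nu}\le\frac{16}{T^4}\quad(T\ne0).$$

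Apply Lemma 1 to $N$ intervals of length $L^2$ separated by gaps of length $L$, with $Y_j(T)=X_\infty(\lambda T)$. Then $\epsilon=O(L^{-4})$ and $\kappa_j=O(L^2)$, with absolute constants. Letting $N\to\infty$ gives

$$\liminf_{d\to\infty}\frac{2^{3/2}\theta(d)}{\sqrt d}\ge\frac{-\log\mathcal P_\infty(\lambda L^2)-O(1)}{L^2+L}.$$

Equation (5) follows on letting $L\to\infty$ and then $\lambda\to1$.

## III. Random polynomials

Consider a polynomial or power series $f(x)=\sum_i a_i\sqrt{w_i}\,x^i$ with weights $w_i\ge0$ and $w_0>0$, inside its interval of convergence. Its law is invariant under $x\to-x$. Its covariance is $G(xy)$, where $G(z)=\sum_iw_iz^i$, and we denote its correlator by $\hat C_f$. Each $x>0$ defines a probability law on the indices,

$$p_x(i)=w_ix^{2i}/G(x^2), \tag{11}$$

with mean $m(x)$ and variance $V(x)$. For $x,y>0$ we have

$$\hat C_f(x,\pm y)=\sum_i(\pm1)^i\sqrt{p_x(i)p_y(i)},\qquad |\hat C_f(x,-y)|\le\frac{|G(-xy)|}{G(xy)}. \tag{12}$$

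The inequality holds because $G(xy)^2\le G(x^2)G(y^2)$.

If $f$ has degree $n$, its reverse is $\bar f(x)=x^nf(1/x)$. The reverse has index law $\bar p_x(i)=p_{1/x}(n-i)$, and its correlator at $x,y>0$ is $\hat C_f(1/x,1/y)$.

### A. Density of real roots

Put $\Lambda(u)=\log G(e^u)$. At $u=2\log x$ we have $\Lambda'=m$ and $\Lambda''=V$. Define

$$\rho_f(x)=\frac{\sqrt{V(x)}}{\pi x}. \tag{13}$$

By the formula of Edelman and Kostlan [14], this is the mean density of real roots, although we only use (13) as a definition. For the series (8),

$$\rho_{F(c\,\cdot)}(x)=\frac c\pi,\qquad \rho_{H_d}(x)=\frac{\sqrt{d/2}}{\pi(1-x^2)}. \tag{14}$$

**Lemma 2.** *Let $f,g$ be two such series, both defined on an interval $I\subset[0,\infty)$. If $\rho_f\le\rho_g$ in the interior of $I$, then $\hat C_f\ge\hat C_g$ on $I\times I$, and $\Pi_f(I)\ge\Pi_g(I)$.*

*Proof.* Take $0<x<y$ in $I$, and put $u=2\log x$, $v=2\log y$. Integration by parts gives

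$$-\log\hat C_f(x,y)=\frac{\Lambda(u)+\Lambda(v)}2-\Lambda\Big(\frac{u+v}2\Big)=\frac12\int_u^v\min(t-u,\,v-t)\,\Lambda''(t)\,dt. \tag{15}$$

The right side increases with $\Lambda''$, hence with the density. The case $x=0$ follows by continuity. Slepian's inequality gives the last claim. $\square$

Two consequences will dispose of all the intervals that do not contribute to the exponents. First, comparison with $F(cx)$ shows that, for an interval $I\subset[0,\infty)$ of length $|I|$,

$$\pi\rho_f\le c\ \text{ on }I\quad\Longrightarrow\quad\Pi_f(I)\ge\mathcal P_\infty(c|I|). \tag{16}$$

Second, for $0<b<1$ and $A>0$,

$$w_i\le A(1+i)^Aw_0\ \text{ for all }i\quad\Longrightarrow\quad\Pi_f([0,b])\ge c(A,b)>0. \tag{17}$$

Indeed $V(x)\le\sum_ii^2(w_i/w_0)x^{2i}\le C(A,b)\,x^2$ on $(0,b]$, so (16) applies.

#### 1. Generalized Kac polynomials

Fix any positive sequence with $w_i\sim i^{\nu-1}$ as $i\to\infty$, where $\nu=d/2$. Let $f_n$ be the polynomial with weights $w_0,\dots,w_n$. This class contains $K_n$.

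**Lemma 3.** *Write $x^2=e^{-s}$. As $s\to0^+$ and $ns\to\infty$, the polynomial $f_n$ satisfies*

$$m(x)\sim\frac\nu s,\qquad V(x)\sim\frac\nu{s^2},\qquad\text{and hence}\qquad\rho_{f_n}(x)\sim\rho_{H_d}(x). \tag{18}$$

*If moreover $s\ge n^{\delta-1}$ for a fixed $\delta>0$, then $\max_ip_x(i)=O(s^{\min(\nu,1)})$. The same statements hold for $\bar f_n$, with $\nu$ replaced by $1$ and $d$ by $2$. Both polynomials satisfy the hypothesis of (17) with $A$ independent of $n$.*

The proof is a Riemann sum computation, given in the Appendix. The corresponding densities appear in [4].

#### 2. Weyl polynomials

Here $p_x$ is the Poisson law of parameter $x^2$ conditioned on $i\le n$. Summing the identity $i\,p_x(i)=x^2p_x(i-1)$ gives $m=x^2(1-p_x(n))$. We differentiate in $u=2\log x$, using $\partial_up_x(n)=(n-m)p_x(n)$, and obtain

$$(\pi\rho_{W_n}(x))^2=1-(n+1-m)\,p_x(n). \tag{19}$$

Thus $\pi\rho_{W_n}\le1$ on the whole positive axis.

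Fix $0<\delta<1/2$. If $x\le(1-\delta)\sqrt n$, then $p_x(i)\le(1-\delta)p_x(i-1)$ for $(1-\delta)n\le i\le n$. Therefore

$$p_x(n)\le(1-\delta)^{\delta n},\qquad 0<x\le(1-\delta)\sqrt n, \tag{20}$$

and $\pi\rho_{W_n}\to1$ uniformly in this range.

### B. Gap probabilities on the real axis

#### 1. Generalized Kac polynomials

We cut the axis at $0$ and $\pm1$, as in [4,5,6]. Fix $0<\eta<\min(d,2)$.

**The intervals $[0,1]$ and $[1,\infty)$.** Let $f_n$ be as in Lemma 3. By (14) and (18), there is $M\ge2$ such that, for all large $n$,

$$\rho_{H_{d-\eta}}\le\rho_{f_n}\le\rho_{H_{d+\eta}}\qquad\text{on }[1-1/M,\,1-M/n].$$

In the time $T=\log\frac{1+x}{1-x}$, this interval has length $T_n=\log n+O(1)$.

The two remaining pieces of $[0,1]$ cost only a constant. For $[0,1-1/M]$ this is (17). On $[1-M/n,1]$, the trivial bound $V\le n^2/4$ gives $\pi\rho_{f_n}\le n$. By (16), $f_n$ is positive there with probability at least $\mathcal P_\infty(M)$.

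The correlator is positive on the positive axis, so (6) and Lemma 2 give

$$c\,\mathcal P_{d+\eta}(T_n)\le\Pi_{f_n}([0,1])\le\mathcal P_{d-\eta}(T_n).$$

The same holds for $\bar f_n$ with $d$ replaced by $2$. Letting $n\to\infty$ and then $\eta\to0$, and using (10), we find

$$\Pi_{f_n}([0,1])=n^{-\theta(d)+o(1)},\qquad\Pi_{f_n}([1,\infty))=\Pi_{\bar f_n}([0,1])=n^{-\theta(2)+o(1)}. \tag{21}$$

This proves (3).

**The full axis: lower bound.** Let $n$ be even, and let $w_i$ be the weights of $K_n$. We cannot apply (6) directly, because $G(z)$ may be negative for $z<0$. Define a polynomial $\tilde K_n$ by the weights

$$\tilde w_i=w_i\quad(i\text{ even}),\qquad\tilde w_i=\min\big(w_i,\sqrt{w_{i-1}w_{i+1}}\big)\quad(i\text{ odd}).$$

For odd $i$ and real $z$,

$$\tilde w_i|z|^i\le\tfrac12\big(w_{i-1}z^{i-1}+w_{i+1}z^{i+1}\big).$$

Summing over odd $i<n$ shows that $\sum_{i\le n}\tilde w_iz^i\ge0$. So the correlator of $\tilde K_n$ is nonnegative on all of $\mathbb R^2$.

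For odd $i\ge3$ we have $\sqrt{w_{i-1}w_{i+1}}/w_i=(1-i^{-2})^{(\nu-1)/2}$. Hence $\tilde w_i\sim i^{\nu-1}$, and

$$c_0:=\prod_{i\ge0}\sqrt{\tilde w_i/w_i}>0.$$

Since $\tilde w_i\le w_i$, the centered Gaussian density of variance $w_i$ is everywhere at least $\sqrt{\tilde w_i/w_i}$ times the one of variance $\tilde w_i$. Every event is therefore at least $c_0$ times as likely for $K_n$ as for $\tilde K_n$. Applying (6) and (21) to $\tilde K_n$, we get

$$\Pi_{K_n}(\mathbb R)\ge c_0\,\Pi_{\tilde K_n}([0,1])^2\,\Pi_{\tilde K_n}([1,\infty))^2=n^{-2(\theta(d)+\theta(2))+o(1)}.$$

**The full axis: upper bound.** Fix $0<\delta<1/2$, and set

$$J=\{e^{-s/2}:\ n^{\delta-1}\le s\le n^{-\delta}\},\qquad J'=\{1/x:\ x\in J\}.$$

We claim that the correlator of $K_n$ between any two of the four intervals $\pm J,\pm J'$ is $O(n^{-c})$.

Suppose first that $x,y$ both lie in $J$, or both in $J'$. Then so does $r=\sqrt{xy}$. For $1\le i\le n$, the sequence $p_r(i)\propto i^{\nu-1}r^{2i}$ consists of at most two monotone runs. The alternating sum of a nonnegative monotone sequence is bounded in modulus by its largest term. Counting the term $i=0$ separately, we get from (12) and Lemma 3

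$$|\hat C_{K_n}(x,-y)|\le\Big|\sum_i(-1)^ip_r(i)\Big|\le3\max_ip_r(i)=O(n^{-c}).$$

Suppose next that $x\in J$ and $y\in J'$. Split the sum in (12) at $n/2$, and apply the Cauchy–Schwarz inequality to each part. This gives

$$|\hat C_{K_n}(x,\pm y)|\le p_x(i>n/2)^{1/2}+\bar p_{1/y}(i\ge n/2)^{1/2}=O(n^{-\delta/2}).$$

The last step is Markov's inequality, since both laws have mean $O(n^{1-\delta})$. This proves the claim.

By Lemmas 2 and 3, for large $n$ the correlator of $K_n$ on each of $\pm J$ is at most that of $H_{d-\eta}(|x|)$. On each of $\pm J'$ it is at most that of $H_{2-\eta}(1/|x|)$. Each of these comparison processes runs for a time $T_n'=(1-2\delta)\log n+O(1)$, so $\kappa_j=O(\log n)$ by (9). Lemma 1 gives

$$\Pi_{K_n}(\mathbb R)\le(1+o(1))\,\mathcal P_{d-\eta}(T_n')^2\,\mathcal P_{2-\eta}(T_n')^2.$$

Letting $n\to\infty$ and then $\delta,\eta\to0$ completes the first line of (4).

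#### 2. Weyl polynomials

Let $n$ be even and fix $0<\delta<1/2$. For $z\ge0$, Taylor's formula for $e^{-z}$ with Lagrange's remainder gives

$$e^{-z}\le G(-z)\le e^{-z}+\frac{z^{n+1}}{(n+1)!}. \tag{22}$$

In particular the correlator is positive everywhere, a fact also used in [7].

**Lower bound.** Since $\pi\rho_{W_n}\le1$, the bound (16) applies to $[0,(1+\delta)\sqrt n]$, which includes the edge. Beyond that point, consider $\bar W_n(y/\sqrt n)$ for $0\le y\le1/(1+\delta)$. Its weights $1/((n-i)!\,n^i)$ are largest at $i=0$. So (17) gives $\Pi_{W_n}([(1+\delta)\sqrt n,\infty))\ge c$. By (6) and symmetry,

$$\Pi_{W_n}(\mathbb R)\ge c^2\,\mathcal P_\infty\big((1+\delta)\sqrt n\big)^2.$$

**Upper bound.** Let $J=[\delta\sqrt n,(1-\delta)\sqrt n]$. For $x,y\in J$ we have $xy\le n$ and $G(xy)\ge1$. Equations (12), (22) and (20) then give

$$\hat C_{W_n}(x,-y)\le e^{-xy}+p_{\sqrt{xy}}(n)=O(e^{-cn}).$$

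For large $n$ we have $\pi\rho_{W_n}\ge1-\delta$ on $J$. By Lemma 2, the correlator on each of $\pm J$ is at most that of $F((1-\delta)x)$. Lemma 1, with $\kappa_j=O(\sqrt n)$, yields

$$\Pi_{W_n}(\mathbb R)\le(1+o(1))\,\mathcal P_\infty\big((1-\delta)(1-2\delta)\sqrt n\big)^2.$$

Letting $n\to\infty$ and then $\delta\to0$ gives the second line of (4).

#### 3. Binomial polynomials

Here no density estimate is needed. In the angle $\varphi=\arctan x\in(-\pi/2,\pi/2)$, the correlator is $\cos^n(\varphi-\varphi')$, which is nonnegative for even $n$. Since $(-\log\cos u)''=1/\cos^2u$, we have

$$\exp\Big(-\frac{nu^2}{2\cos^2h}\Big)\le\cos^nu\le\exp\Big(-\frac{nu^2}2\Big),\qquad|u|\le h<\frac\pi2. \tag{23}$$

The parametrization and the second inequality also appear in Remark 1.9 of [6].

**Lower bound.** Cut the range of angles into $k\ge3$ arcs of length $h=\pi/k$. By (6), (23) and Slepian's inequality,

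$$\Pi_{B_n}(\mathbb R)\ge\mathcal P_\infty\big(h\sqrt n/\cos h\big)^k.$$

**Upper bound.** Fix $0<\delta<\pi/4$ and keep only the two arcs $\pm[\delta,\pi/2-\delta]$. The correlator between them is at most $\cos^n2\delta$, and (23) holds within each of them. Lemma 1, with $\kappa_j=O(\sqrt n)$, gives

$$\Pi_{B_n}(\mathbb R)\le(1+o(1))\,\mathcal P_\infty\big((\pi/2-2\delta)\sqrt n\big)^2.$$

Letting $n\to\infty$, and then $k\to\infty$ and $\delta\to0$, gives the third line of (4). The Theorem is proved. $\square$

## IV. Conclusions and perspectives

The mean field approximation of [4] estimates a gap probability from the density of real roots alone, by treating the roots as independent. Equation (15) shows that, for independent Gaussian coefficients and on one half-axis, the density does determine the gap probability, and does so monotonically. This reduces the Kac and Weyl problems to estimating one variance. Lemma 1 and inequality (6) then assemble the intervals in all three families.

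Our results concern the leading order of the logarithm of the gap probability. They do not identify the scaling functions, or the large deviation function for the number of roots, which are proposed in [4] on heuristic and numerical grounds. Nor do they evaluate the exponents; see [15] for the value $\theta(2)=3/16$. Since Lemmas 1 and 2 are not asymptotic, it would be interesting to see how much they can say about the prefactors.

## Appendix: Moments for generalized Kac polynomials

We prove Lemma 3. Throughout, $s\to0^+$ and $ns\to\infty$.

**The polynomial $f_n$.** For $k=0,1,2$, let $S_k=\sum_{i=0}^ni^kw_ie^{-si}$. The term $i=0$ contributes $o(1)$ to $s^{\nu+k}S_k$. The other terms contribute

$$\int_0^\infty(si)^k\,s^{\nu-1}w_i\,e^{-si}\,\mathbf 1_{\{i\le n\}}\,dt,\qquad\text{where }i=\lceil t/s\rceil.$$

The integrand tends to $t^{\nu+k-1}e^{-t}$. Since $t\le si\le t+1$, it is bounded by the integrable function $C[t^{\nu+k-1}+(t+1)^{\nu+k-1}]e^{-t}$. By dominated convergence,

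$$S_k\sim\Gamma(\nu+k)\,s^{-\nu-k}.$$

Now $m=S_1/S_0$, $V=S_2/S_0-m^2$ and $s\sim1-x^2$, which gives (18). The bound on $\max_ip_x(i)$ follows on dividing $w_ie^{-si}\le C\max(1,s^{1-\nu})$ by $S_0$. The hypothesis of (17) is clear.

**The reverse $\bar f_n$.** Up to a common factor, its weights are $\bar w_i=w_{n-i}/w_n$. They satisfy

$$\bar w_i\le C\quad(i\le n/2),\qquad\bar w_i\to1\quad(i/n\to0),\qquad\sum_{i=0}^n\bar w_i\le Cn.$$

Define $\bar S_k$ with these weights. By the argument above with $\nu=1$, the terms $i\le n/2$ contribute $(k!+o(1))\,s^{-1-k}$. The remaining terms contribute at most $Cn^{k+1}e^{-ns/2}=o(s^{-1-k})$. This gives (18) with $\nu=1$.

For $i>n/2$ we have $\bar w_i\le Cn\le2Ci$, so the hypothesis of (17) holds uniformly in $n$. Finally, if $s\ge n^{\delta-1}$, then $\bar w_ie^{-si}\le C\max(1,ne^{-ns/2})=O(1)$ for every $i$. Dividing by $\bar S_0\sim1/s$ gives $\max_i\bar p_x(i)=O(s)$. $\square$
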